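# OPTIMAL LEARNING WITH COUPLED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the optimal regret for bandits with coupled uncertainties, where every pull yields a coarse measurement but only a prescribed fraction of pulls reveals the ground truth. Mirza et al. (2026) introduced this problem and bounded the regret in terms of the correlation between the two measurements. We give one algorithm that improves both their instance-dependent and their instance-independent guarantee, assuming only that the measurements are bounded. Its coefficient of $\log T$ is exactly optimal for every joint distribution, and is smaller than the earlier coefficient by a factor of at least 64. Its instance-independent bound has leading term $4\sqrt{C_\alpha T}$ in place of $23\sqrt{C_\alpha T\log(2T)}$, for the same variance parameter $C_\alpha$, and improves further when the coupling is nonlinear. We prove matching lower bounds, and show that the earlier algorithm does incur the extra factor $\sqrt{\log T}$.

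## 1 INTRODUCTION

Automated judges and simulators make it cheap to score the outcome of a decision. Their scores can be biased, so some outcomes must also be checked by an expensive and reliable method, such as human annotation. Because the two scores describe the same outcome, their randomness is *coupled*. The cheap score can therefore be informative even when it ranks the decisions incorrectly.

Mirza et al. (2026) model this as a multi-armed bandit in which a fraction $\alpha_i$ of the pulls of arm $i$ reveals the ground truth. Let measurements lie in $[0,1]$, and let arm $i$ have gap $\Delta_i$, ground-truth variance $\sigma_i^2$, and correlation $\rho_i$ between its two measurements. Put

$$V^*(i)=\sigma_i^2\big(1-(1-\alpha_i)\rho_i^2\big),\qquad C_\alpha=\sum_i\frac{V^*(i)}{\alpha_i},\qquad A=\sum_i\frac1{\alpha_i},\qquad L=\log(2T).$$

Their algorithm CUUCB requires a known bound $\gamma$ on the ratio of the ground-truth to the coarse standard deviation. Their main theorem, with the remainders given in its proof, bounds the expected regret $R_T$ by

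$$R_T\le\sum_{i:\Delta_i>0}\left[\frac{128}{\alpha_i}\Big(\frac{V^*(i)}{\Delta_i}+1+\gamma\Big)L+4\Delta_i\right],\qquad R_T\le23\sqrt{C_\alpha TL}+132(1+\gamma)AL.\tag{1}$$

These bounds leave open how much the coupling is worth. In particular, correlation measures only linear dependence, and the score of a judge may be related to the truth in other ways.

We propose the Coupled Likelihood Upper Confidence Bounds (CLUCB) algorithm. It uses the same feedback rule as CUUCB and does not need $\gamma$. On every instance it satisfies

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\alpha_i}(P_i,\mu^*)}\le\sum_{i:\Delta_i>0}\frac2{\alpha_i}\Big(\frac{V^*(i)}{\Delta_i}+1\Big),\qquad R_T\le4\sqrt{C_\alpha T}+cAL.$$

Here $c$ is an absolute constant, and $\mathcal K_\alpha$ is a divergence, defined in Section 4, that depends on the whole joint law $P_i$ of the two measurements. The limit is the smallest possible for a consistent policy under the same budget. Both terms of the second bound are necessary up to constants. The algorithm also learns nonlinear couplings, which can reduce the contribution of arm $i$ to $C_\alpha$ to as little as $\alpha_i$ times its value.

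## 2 RELATED WORK

The closest work is Mirza et al. (2026). Verma & Hanawal (2021) and Verma et al. (2026) study control variates with known means. Ji et al. (2025) obtain the optimal logarithmic constant when rewards and surrogates are jointly Gaussian and a sufficiently large offline surrogate sample is available. In our problem the law is unrestricted, and every coarse sample costs a pull. Ao et al. (2026) and Ma et al. (2026) consider best-arm identification with proxies. The lower bound of the former also separates the information in the proxy from that in the audit. Lee & Kosorok (2026) let the learner see the surrogate before requesting the ground truth, which is a different protocol, and obtain contextual regret bounds up to logarithmic factors.

For ordinary bandits, the optimal constant is due to Lai & Robbins (1985) and Burnetas & Katehakis (1996), whose change-of-measure argument we follow. Our dual formula extends that of Honda & Takemura (2010), and our likelihood index extends the empirical likelihood index of Cappé et al. (2013). We control it by the portfolio volume argument of Blum & Kalai (1999). Agrawal et al. (2021) used portfolio bounds for a similar purpose. Audibert & Bubeck (2009) removed the logarithm from the minimax regret. Ménard & Garivier (2017) and Garivier et al. (2022) combined this with asymptotic optimality, the latter by using two indices. Their bounds of order $\sqrt{KT}$ do not adapt to unknown variances, which is where the gain from coupling appears.

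Our mean estimator is of the augmented inverse propensity weighted (AIPW) type, and the variance $V_\infty$ below is the classical efficiency bound (Robins & Rotnitzky, 1995). Betting on AIPW outcomes appears in Csillag et al. (2025). Our exploration bonus draws on capped inverse-variance weights (Zhou & Gu, 2022), bonuses inversely proportional to the sample size (Simchi-Levi et al., 2022), and confidence levels that depend on the other arms (Lattimore, 2018).

## 3 MULTI-ARMED BANDITS WITH COUPLED UNCERTAINTIES

There are $K\ge2$ arms and a known horizon $T$. Each pull of arm $i$ draws an independent pair $(X,Y)\sim P_i$, where $X$ is the coarse measurement and $Y$ is the ground truth. Before the pull, the learner chooses whether to observe $X$ alone or the whole pair. In the second case we call the pull *labelled*.

**Assumption 3.1.** *Each $P_i$ is supported on $[0,1]^2$.*

Measurements in $[0,b]$ are handled by rescaling. Write $\mu_i=\mathbb E_{P_i}Y$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. We set $\rho_i=0$ if either measurement is constant. Let $N_T(i)$ count the pulls of arm $i$, and $N_T^{\mathrm G}(i)$ its labelled pulls. The expected regret is $R_T=\sum_i\Delta_i\mathbb EN_T(i)$.

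Given $\alpha_1,\dots,\alpha_K\in(0,1)$, a policy is *admissible* if $N^{\mathrm G}_T(i)\le\alpha_iN_T(i)+1$ for all $i$. It may be randomized and may depend on $T$. Our lower bounds cover all admissible policies. Our algorithm uses the threshold rule of Mirza et al.:

$$\text{label pull } n+1 \text{ of arm } i\iff\text{at most }\alpha_in\text{ of its first } n\text{ pulls were labelled.}\tag{2}$$

By induction, exactly $\lfloor\alpha_i(n-1)\rfloor+1$ of the first $n$ pulls are labelled. The rule is thus admissible, and any $k$ consecutive pulls of arm $i$ include at least $\lfloor\alpha_ik\rfloor$ labelled ones.

Throughout, $c$ denotes an absolute constant that may change between occurrences.

## 4 THE INFORMATION IN COUPLED MEASUREMENTS

We first extend $V^*$ to nonlinear prediction. Let $\mathcal F_0$ be the constant functions with values in $[0,1]$. For $d\ge1$, split $[0,1]$ into $d$ equal intervals, and let $\mathcal F_d$ consist of the functions that are affine on each interval, clipped to $[0,1]$. We take all coefficients rational, so that these classes are countable. Define

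$$r_d(i)=\inf_{f\in\mathcal F_d}\mathbb E_{P_i}(Y-f(X))^2,\qquad V_d(i)=\alpha_i\sigma_i^2+(1-\alpha_i)r_d(i),\qquad C_{\alpha,d}=\sum_i\frac{V_d(i)}{\alpha_i}.$$

For $d=\infty$ we use $r_\infty(i)=\mathbb E\operatorname{Var}(Y\mid X)$. Continuous functions are dense in $L^2$ and can be uniformly approximated by step functions, so $r_d\to r_\infty$. Clipping cannot increase the squared error, so $r_1(i)\le(1-\rho_i^2)\sigma_i^2$. Hence, for $d\ge1$,

$$V_\infty(i)\le V_d(i)\le V_1(i)\le V^*(i).$$

**Example 4.1 (An uncorrelated but perfect judge).** *Let $X$ be uniform on $\{0,\frac12,1\}$ and $Y=\mathbf 1\{X=\frac12\}$. Then $\rho=0$ and $V^*=\sigma^2$, whereas $V_2=V_\infty=\alpha\sigma^2$.*

The exact logarithmic constant depends on more than a variance. For laws $P,Q$ on $[0,1]^2$ with coarse marginals $P_X,Q_X$, define

$$D_\alpha(P,Q)=\alpha\,\mathrm{KL}(P\|Q)+(1-\alpha)\,\mathrm{KL}(P_X\|Q_X),\qquad\mathcal K_\alpha(P,m)=\inf\{D_\alpha(P,Q):\mathbb E_QY>m\}.$$

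In particular $\mathcal K_\alpha(P,1)=\infty$. To turn this quantity into a confidence bound, we use a dual form. For $m\in[0,1)$, a number $\theta$ and a function $h$, put

$$u_{m,\theta,h}(x,y)=1-\theta-h(x)+\theta\,\frac{1-y}{1-m}.$$

**Lemma 4.2 (Dual form).** *For $m\in[0,1)$, $\mathcal K_\alpha(P,m)$ is the supremum of*

$$\Psi_m(\theta,h)=\alpha\,\mathbb E_P\log\frac{u_{m,\theta,h}(X,Y)}{\alpha}+(1-\alpha)\,\mathbb E_P\log\frac{h(X)}{1-\alpha}$$

*over $\theta\ge0$ and continuous $h:[0,1]\to(0,1-\theta)$.*

**Lemma 4.3 (Comparison with the variance).** *If $m<1$ and $\Delta=m-\mathbb E_PY>0$, then*

$$\frac{1-m}{\alpha}\le\frac{\Delta}{\mathcal K_\alpha(P,m)}\le\frac2\alpha\Big(\frac{V_\infty}{\Delta}+1\Big).$$

Both lemmas are proved in Appendix B.1.

## 5 COUPLED LIKELIHOOD UPPER CONFIDENCE BOUNDS

The index of CLUCB is the smaller of two upper confidence bounds. The first gives the minimax rate, and the second gives the exact constant. In Sections 5.1 and 5.2 we fix an arm and omit its index.

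### 5.1 Weighted Estimators of the Ground Truth Mean

The arm is played in blocks of $k=\lceil10/\alpha\rceil$ pulls, each of which contains at least ten labelled pulls. Before block $s\ge2$, let $\ell$ be the number of labelled pairs seen so far, and let $\hat r(f)$ be the mean squared error of $f$ on them. With $c_0$ the absolute constant of Lemma A.1, set

$$\bar r(f,d)=1.05\,\hat r(f)+c_0(d+1)L/\ell,\qquad d\ge0,\ f\in\mathcal F_d.$$

Choose $(f_s,d_s)$ minimizing this to within $1/\ell$, and define

$$\bar v_s=\frac1k\inf_{f\in\mathcal F_0}\bar r(f,0)+\Big(\frac1{10}-\frac1k\Big)\bar r(f_s,d_s).$$

For the first block take $f_1=0$ and $\bar v_1=1$. If $\mathcal B$ is the set of pulls in block $s$, and $\mathcal B'$ its first ten labelled pulls, the block produces the estimate

$$Z_s=\frac1{10}\sum_{j\in\mathcal B'}\big(Y_j-f_s(X_j)\big)+\frac1k\sum_{j\in\mathcal B}f_s(X_j).$$

We weight the blocks by inverse variance, with a cap that keeps any single block from dominating. Let $\tau=1/(72\sqrt L)$, $I_0=0$, and

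$$w_s=\min\Big\{\frac1{\bar v_s},\ \big(\sqrt{I_{s-1}}+\tau\big)^2-I_{s-1}\Big\},\qquad I_s=I_{s-1}+w_s,\qquad\hat\mu_s=\frac1{I_s}\sum_{j\le s}w_jZ_j.$$

**Lemma 5.1 (Concentration of $\hat\mu_s$).** *Let $M_s=I_s(\hat\mu_s-\mu)$ for $1\le s\le T/k$. There are an absolute constant $c_1\ge1$ and an event $\mathcal E$ of probability at least $1-2/T$ such that:*

1. *On $\mathcal E$, $|M_s|<3\sqrt{LI_s}$ for all $s$.*
2. *On $\mathcal E$, $ks\le1.22\,\alpha^{-1}V_dI_s+c_1\alpha^{-1}\sqrt{dLI_s}$ for all $s$ and all $d\ge1$.*
3. *For $a\ge0$, $x>0$ and either sign, $\mathbb P\big(\mathcal E\cap\{\exists s:\pm M_s\ge a+xI_s\}\big)\le e^{-1.8ax}$.*

The proof is in Appendix B.2.

### 5.2 Likelihood Ratio Confidence Bounds

Suppose that $n^{\mathrm G}$ of the first $n$ pulls are labelled and $n^{\mathrm C}$ are not. Let $q_n=\lceil\sqrt n\rceil$. Let $\Theta_n$ be the set of pairs $(\theta,h)$ with $\theta\ge0$ and $0\le h\le1-\theta$, where $h$ is constant on each of $q_n$ equal intervals. For $m\in[0,1)$ define

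$$W_n(m;\theta,h)=\prod_{j\text{ labelled}}\frac{n\,u_{m,\theta,h}(X_j,Y_j)}{n^{\mathrm G}}\prod_{j\text{ unlabelled}}\frac{n\,h(X_j)}{n^{\mathrm C}},\qquad W_n(m)=\max_{\Theta_n}W_n(m;\theta,h).$$

After taking logarithms, this is a concave maximization in $q_n+1$ variables. Its value is nondecreasing in $m$. With $\inf\emptyset=1$, set

$$U^{\mathrm{LR}}_n=\inf\big\{m\in[0,1):W_n(m)\ge eT(n+1)^{q_n+3}\big\}.$$

**Lemma 5.2 (Anytime validity of $U_n^{\mathrm{LR}}$).** *With probability at least $1-1/T$, $U_n^{\mathrm{LR}}\ge\mu$ for all $n\ge1$.*

The proof is in Appendix B.3.

### 5.3 Regret Analysis of CLUCB

To remove the factor $\sqrt{\log T}$, the amount of exploration must be tuned to the unknown quantity $C_{\alpha,d}$. CLUCB does this by recording a charge $g_i$ for the optimism granted to each arm. It shrinks new bonuses as the total charge grows.

**Algorithm 1** Coupled Likelihood Upper Confidence Bounds (CLUCB)

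> **Input:** $T$ and $\alpha_1,\dots,\alpha_K$. Set $U_i=+\infty$ and $g_i=0$ for all $i$.
>
> Repeat the following, stopping as soon as $T$ pulls have been made.
>
> 1. Select $i\in\arg\max_jU_j$ and play one block of arm $i$, using rule (2).
> 2. Let $n$ be its total number of pulls. Update its $I$, $\hat\mu$ and $U_n^{\mathrm{LR}}$.
> 3. Let $\beta$ be the largest nonnegative number with
> $$\beta\le3\sqrt{L/I}\qquad\text{and}\qquad2I\beta\Big(n\beta+\sum_{j\ne i}g_j\Big)\le T.\tag{3}$$
> 4. Set $g_i\leftarrow\max\{g_i,n\beta\}$ and $U_i\leftarrow\min\{\hat\mu+\beta,\ U_n^{\mathrm{LR}}\}$.

**Theorem 5.3 (Regret bounds).** *Under Assumption 3.1, CLUCB has the following guarantees.*

*(a) On every instance,*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\alpha_i}(P_i,\mu^*)}\le\sum_{i:\Delta_i>0}\frac2{\alpha_i}\Big(\frac{V_\infty(i)}{\Delta_i}+1\Big).$$

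*(b) For all integers $T,d\ge1$,*

$$R_T\le4\sqrt{C_{\alpha,d}\,T}+c\sqrt d\,AL.$$

*In particular, $R_T\le4\sqrt{C_\alpha T}+cAL$.*

*(c) If $\Delta_{\min}$ is the smallest positive gap, then for all integers $T,d\ge1$,*

$$R_T\le c\sum_{i:\Delta_i>0}\frac{V_d(i)\,L}{\alpha_i\Delta_i}+c\sum_{i:\Delta_i=0}\frac{V_d(i)}{\alpha_i\Delta_{\min}}+c\sqrt d\,AL.$$

The proof is in Appendix B.4. The algorithm does not take $d$ as an input, so (b) and (c) hold for the best $d$.

We have not optimized $c$, and (1) may be numerically smaller at short horizons. Also, (c) contains terms for the optimal arms, which the first bound in (1) does not. Proposition 6.3 shows that the middle term of (c) cannot be dropped by any policy satisfying (b).

## 6 LOWER BOUNDS

The results of this section are proved in Appendix C.

**Theorem 6.1 (Instance-dependent lower bound).** *Let $a\in(0,1)$. If an admissible policy has $R_T=\mathcal O(T^a)$ on each instance, then on each instance*

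$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge(1-a)\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\alpha_i}(P_i,\mu^*)}.$$

A policy is consistent if the hypothesis holds for every $a$. No consistent policy can therefore improve Theorem 5.3(a) on any instance.

The theorem also shows that the term $AL$ in (b) is needed. Take deterministic rewards, equal to $1/2$ on an arm with the largest $\alpha_i$ and to $0$ elsewhere, so that $C_\alpha=0$. By Lemma 4.3, a policy with regret $\mathcal O(\sqrt T)$ on each instance has $\liminf R_T/\log T\ge A/8$ on this one.

**Theorem 6.2 (Local minimax regret).** *Let $P_1,\dots,P_K$ have equal ground-truth means and $C_{\alpha,\infty}>0$. Let $\mathcal N_T$ be the set of instances $(Q_i)$ with $|dQ_i/dP_i-1|\le T^{-1/4}$ for all $i$. As $T\to\infty$, every admissible policy satisfies*

$$\sup_{\mathcal N_T}R_T\ge\big(\tfrac18-o(1)\big)\sqrt{C_{\alpha,\infty}T},$$

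*and CLUCB satisfies $\sup_{\mathcal N_T}R_T\le(4+o(1))\sqrt{C_{\alpha,\infty}T}$.*

When every regression function $\mathbb E[Y\mid X]$ is affine, $C_{\alpha,\infty}=C_\alpha$. Symmetric two-valued measurements realize every choice of $\sigma_i\in(0,1/2]$ and $\rho_i\in[-1,1]$ in this way. So the rate $\sqrt{C_\alpha T}$ is optimal for every such choice.

**Proposition 6.3 (The logarithm in (1) is incurred).** *Fix $\alpha_1,\alpha_2$. There are two-armed instances $\nu_T,\nu_T'$ with $X=Y$ such that any policy with regret $\mathcal O(\log T)$ on $\nu_T$ has regret at least $(3/32-o(1))\sqrt{T\log T}$ on $\nu'_T$. This applies to CUUCB with $\gamma=1$, and to any policy satisfying Theorem 5.3(c) without its middle term.*

## REFERENCES

S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

R. Ao, H. Chen, S. Gao, H. Li, and D. Simchi-Levi. Designing service systems from textual evidence. arXiv:2603.10400, 2026.

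J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41, 2013.

D. Csillag, C. J. Struchiner, and G. T. Goedert. Prediction-powered e-values. *ICML*, 2025.

P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.

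J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.

K. Lee and M. R. Kosorok. The surrogate is not the reward: post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

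W. Mirza, A. Pacchiano, and E. Mazumdar. Learning with coupled uncertainty. *Reinforcement Learning Journal*, 7, 2026. The bounds (1) are quoted from Theorem 5.3 and Appendix B.4 of the review version.

J. M. Robins and A. Rotnitzky. Semiparametric efficiency in multivariate regression models with missing data. *JASA*, 90, 1995.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*, 2022.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

A. Verma, M. K. Hanawal, and A. Rajkumar. Stochastic multi-armed bandits with limited control variates. arXiv:2603.02100, 2026.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

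## A SUPPORTING TECHNICAL RESULTS

We draw an i.i.d. sequence of pairs for each arm in advance, and let its $n$th pull use the $n$th pair. Under rule (2) the labelled positions are deterministic. All quantities in Sections 5.1 and 5.2 are thus functions of that arm's sequence alone.

**Lemma A.1.** *Let $r(f)=\mathbb E(Y-f(X))^2$, and let $\hat r_\ell(f)$ be its empirical version on the first $\ell$ labelled pairs. There is an absolute constant $c_0\ge1$ such that, with probability at least $1-1/T$, for all $1\le\ell\le T$, $d\ge0$ and $f\in\mathcal F_d$,*

$$r(f)\le1.05\,\hat r_\ell(f)+\frac{c_0(d+1)L}{\ell},\qquad\hat r_\ell(f)\le1.05\,r(f)+\frac{c_0(d+1)L}{\ell}.$$

*Proof.* We use the following theorem of Li et al. (2001). Let $\mathcal G$ be a countable class of $[0,1]$-valued functions of pseudo-dimension $p$, and let $\kappa,\nu,\delta\in(0,1/2]$. If $\ell\ge c\kappa^{-2}\nu^{-1}(p\log(1/\nu)+\log(1/\delta))$, then with probability at least $1-\delta$ an i.i.d. sample of size $\ell$ satisfies

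$$|\hat{\mathbb E}g-\mathbb Eg|\le\kappa(\hat{\mathbb E}g+\mathbb Eg+\nu)\qquad\text{for all }g\in\mathcal G.$$

The class $\mathcal F_d$ is obtained by applying a monotone map to members of a vector space of dimension at most $2d+1$. Its pseudo-dimension is therefore at most $2d+1$. For $t\ge0$, the inequality $(y-f(x))^2>t$ holds exactly when $f(x)>y+\sqrt t$ or $f(x)<y-\sqrt t$. The squared losses thus have pseudo-dimension $\mathcal O(d+1)$.

Apply the theorem with $\kappa=1/41$, $\delta=2^{-d-1}T^{-2}$ and $\nu=c_0(d+1)L/(2\ell)$, for a large enough $c_0$. If $\nu>1/2$ the claim is trivial. A union bound over $d$ and $\ell$ finishes the proof. □

## B PROOFS FOR COUPLED LIKELIHOOD UCB

### B.1 Proofs for the coupled divergence

*Proof of Lemma 4.2.* Mixing $Q$ with any law, given weight $p$, increases $D_\alpha(P,Q)$ by at most $-\log(1-p)$. Mixing with a point mass at $(1,1)$ shows that the constraint defining $\mathcal K_\alpha$ may be relaxed to $\mathbb E_QY\ge m$.

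On a compact metric space, the Donsker–Varadhan formula (see Dupuis & Ellis, 1997) gives $\mathrm{KL}(P\|Q)=\sup_u\{\mathbb E_P\log u+1-\mathbb E_Qu\}$, over positive continuous $u$. Therefore $\mathcal K_\alpha(P,m)=\inf_Q\sup F$, where $Q$ ranges over all laws on $[0,1]^2$ and

$$F=\alpha\mathbb E_P\log u_1+(1-\alpha)\mathbb E_P\log u_2+1-\mathbb E_Q\big[\alpha u_1+(1-\alpha)u_2+\lambda(Y-m)\big].$$

The supremum is over $\lambda\ge0$ and positive continuous $u_1(x,y)$ and $u_2(x)$.

The function $F$ is affine and continuous in $Q$ on a weakly compact convex set. It is concave and continuous in $(u_1,u_2,\lambda)$ on a convex set, under the supremum norm. Under these conditions Sion's (1958) theorem allows the infimum and supremum to be exchanged. This gives

$$\mathcal K_\alpha(P,m)=\sup\big\{\alpha\mathbb E_P\log u_1+(1-\alpha)\mathbb E_P\log u_2+1-z\big\},\qquad z=\max_{x,y}\big[\alpha u_1+(1-\alpha)u_2+\lambda(y-m)\big]>0.$$

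Dividing $(u_1,u_2,\lambda)$ by $z$ increases the objective by $z-1-\log z\ge0$, so we may assume $z=1$. Put $\theta=\lambda(1-m)$ and $h=(1-\alpha)u_2$. Then $\alpha u_1\le u_{m,\theta,h}$, and taking $y=1$ gives $h<1-\theta$. So the objective is at most $\Psi_m(\theta,h)$ for a pair allowed in the lemma. Conversely, each such pair is attained by taking $u_1=u_{m,\theta,h}/\alpha$. □

*Proof of Lemma 4.3.* Write $\mu=\mathbb E_PY$. Obtain $Q$ from $P$ by replacing $Y$ with $1$, independently with probability $p>\Delta/(1-\mu)$. Then $Q_X=P_X$, $\mathbb E_QY>m$ and $D_\alpha(P,Q)\le-\alpha\log(1-p)$. Hence

$$\mathcal K_\alpha(P,m)\le\alpha\log\frac{1-\mu}{1-m}\le\frac{\alpha\Delta}{1-m},$$

which is the first inequality.

For the second, take a continuous $f:[0,1]\to[0,1]$ and an independent Bernoulli$(\alpha)$ variable $\xi$. Let $Z=f(X)+\xi(Y-f(X))/\alpha$. Then

$$\mathbb EZ=\mu,\qquad Z\le1/\alpha,\qquad\operatorname{Var}Z=\sigma^2+(\alpha^{-1}-1)r(f).$$

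Put $B=\alpha^{-1}-m$, $S=\operatorname{Var}Z+\Delta^2$ and $\lambda=\Delta/(S+B\Delta)$. Since $\lambda B<1$, the pair $\theta=\lambda(1-m)$, $h=(1-\alpha)(1+\lambda(m-f))$ is allowed in Lemma 4.2. For this pair, $\Psi_m(\theta,h)=\mathbb E\log(1+\lambda(m-Z))$.

For $z\ge-\lambda B$ we have $\log(1+z)\ge z-z^2/(2(1-\lambda B))$. Therefore

$$\mathcal K_\alpha(P,m)\ge\lambda\Delta-\frac{\lambda^2S}{2(1-\lambda B)}=\frac{\Delta^2}{2(S+B\Delta)}\ge\frac{\Delta^2}{2(\operatorname{Var}Z+\Delta/\alpha)}.$$

Finally let $f\to\mathbb E[Y\mid X]$ in $L^2$, so that $\operatorname{Var}Z\to V_\infty/\alpha$. □

### B.2 Proofs for the weighted mean estimator

*Proof of Lemma 5.1.* Condition on the blocks before $s$. This fixes $f_s$, $\bar v_s$, $w_s$ and $I_s$. With $\varepsilon_j=Y_j-f_s(X_j)$,

$$Z_s=\frac1k\sum_{j\in\mathcal B}Y_j+\Big(\frac1{10}\sum_{j\in\mathcal B'}\varepsilon_j-\frac1k\sum_{j\in\mathcal B}\varepsilon_j\Big).$$

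The coefficients in parentheses sum to zero, so the two terms are uncorrelated. Thus $Z_s$ has conditional mean $\mu$ and conditional variance

$$\frac{\sigma^2}k+\Big(\frac1{10}-\frac1k\Big)\operatorname{Var}(Y-f_s(X)).$$

On the event $\mathcal V$ of Lemma A.1, this variance is at most $\bar v_s$ for every $s$. We also have $|Z_s-\mu|\le2$, and the cap gives $w_s\le2\tau\sqrt{I_s}$.

Fix $\lambda,J>0$ with $\lambda\sqrt J\le5.4\sqrt L$. Stop just before the first block at which $I_s>J$ or the conditional variance exceeds $\bar v_s$. Both conditions are predictable. Until then, the increment $\lambda w_s(Z_s-\mu)$ has absolute value at most $4\lambda\tau\sqrt J\le0.3$, and conditional variance at most $\lambda^2w_s$.

For $|z|\le0.3$ we have $e^z\le1+z+\frac59z^2$. So the stopped process $\exp(\pm\lambda M_s-\frac59\lambda^2I_s)$ is a supermartingale, and Ville's maximal inequality gives, for either sign,

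$$\mathbb P\Big(\mathcal V\cap\big\{\exists s:\ I_s\le J,\ \pm\lambda M_s-\tfrac59\lambda^2I_s\ge z\big\}\Big)\le e^{-z}.\tag{4}$$

*Part 1.* Since $\tau^2\le I_s\le\tau^2T^2$, at most $2\log_2T+2\le2T$ intervals $(J/2,J]$ cover the possible values of $I_s$. On such an interval take $\lambda=2\sqrt{L/J}$. If $\pm M_s\ge3\sqrt{LI_s}$, the expression in (4) is at least $(6/\sqrt2-20/9)L\ge2L$. The union over intervals and signs has probability at most $4T(2T)^{-2}=1/T$. Let $\mathcal E$ be $\mathcal V$ with this union removed.

*Part 2.* Let $v=1.22\,V_d/\alpha$. We have $k/10\le\alpha^{-1}+0.1$ and $r_d\le\sigma^2\le V_d/\alpha$, so

$$1.05^2\big(\sigma^2+(k/10-1)r_d\big)\le1.05^2\cdot1.1\,V_d/\alpha\le v.$$

At least $10(j-1)\ge j$ labelled pairs precede block $j\ge2$. Lemma A.1 therefore gives $\bar v_j\le v/k+B/j$ on $\mathcal V$, where $B=cdL$. For $c\ge2$ this also holds when $j=1$.

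Now count the blocks $j\le s$. A block whose weight equals the cap raises $\sqrt I$ by $\tau$, so there are at most $\sqrt{I_s}/\tau$ such blocks. At most $\sqrt{BI_s}$ blocks have $j\le\sqrt{BI_s}$. Every other block satisfies $1=w_j\bar v_j\le w_j(v/k+\sqrt{B/I_s})$. Summing gives

$$s\le vI_s/k+2\sqrt{BI_s}+72\sqrt{LI_s}.$$

Multiplying by $k\le11/\alpha$ proves the claim.

*Part 3.* On $\mathcal E$, the inequality $\pm M_s\ge a+xI_s$ forces $I_s\le J:=9L/x^2$. Take $\lambda=1.8x$. Then $\lambda\sqrt J=5.4\sqrt L$ and $\lambda(a+xI_s)-\frac59\lambda^2I_s=1.8ax$, so (4) applies. □

### B.3 Proofs for the likelihood ratio bound

*Proof of Lemma 5.2.* There is nothing to prove if $\mu=0$. Fix $0\le m<\mu$ and $(\theta,h)\in\Theta_n$. The numbers $p_1=\mathbb Eu_{m,\theta,h}(X,Y)$ and $p_2=\mathbb Eh(X)$ are nonnegative, and $p_1+p_2=1-\theta+\theta\frac{1-\mu}{1-m}\le1$. By independence and the AM–GM inequality,

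$$\mathbb EW_n(m;\theta,h)=\Big(\frac{np_1}{n^{\mathrm G}}\Big)^{n^{\mathrm G}}\Big(\frac{np_2}{n^{\mathrm C}}\Big)^{n^{\mathrm C}}\le(p_1+p_2)^n\le1,$$

where the second factor is omitted if $n^{\mathrm C}=0$.

The set $\Theta_n$ is a convex body of dimension $q_n+1$, on which each factor of $W_n(m;\cdot)$ is nonnegative and affine. Let $\vartheta$ be a maximizer. The subset $\frac n{n+1}\vartheta+\frac1{n+1}\Theta_n$ has relative volume $(n+1)^{-q_n-1}$. On this subset,

$$W_n(m;\cdot)\ge\Big(\frac n{n+1}\Big)^nW_n(m)\ge W_n(m)/e.$$

Averaging over $\Theta_n$ and taking expectations gives $\mathbb EW_n(m)\le e(n+1)^{q_n+1}$. By Markov's inequality and monotonicity in $m$,

$$\mathbb P(\exists n:U_n^{\mathrm{LR}}<m)\le\sum_{n\ge1}\frac1{T(n+1)^2}\le\frac1T.$$

Let $m\uparrow\mu$. □

### B.4 Proofs for regret of CLUCB

Fix $d\ge1$ and an optimal arm $i^*$. In this subsection, $\mathcal E$ is the intersection of the events of Lemma 5.1 for all arms with the event of Lemma 5.2 for $i^*$. Then $T\,\mathbb P(\mathcal E^c)\le3K\le3A$. Put

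$$v_i=1.22\,\frac{V_d(i)}{\alpha_i},\qquad\eta_i=\frac{3c_1\sqrt d\,L}{\alpha_i},\qquad\tilde C=\sum_iv_i,\qquad H=\sum_i\eta_i,\qquad G=\sum_ig_i.$$

On $\mathcal E$, part 2 of Lemma 5.1 shows that after any complete block of arm $i$, its pull count $n$ and total weight $I$ satisfy

$$nz\le v_iIz+\eta_i\qquad\text{whenever }0\le z\le3\sqrt{L/I}.\tag{5}$$

**Lemma B.1 (Total charge).** *On $\mathcal E$, at all times and for every set $\mathcal S$ of arms,*

$$\sum_{i\in\mathcal S}g_i\le\sqrt{T\sum_{i\in\mathcal S}v_i}+\sum_{i\in\mathcal S}\eta_i.$$

*Proof.* Discard the arms with $g_i=0$. Order the others by the time at which $g_i$ took its current value, and put $y_i=(g_i-\eta_i)_+$.

At that time for arm $i$, we had $g_i=n\beta$, so (5) gives $y_i\le v_iI\beta$. All earlier arms in the order already had their current charges. Hence (3) gives $2I\beta\sum_{j\preceq i}y_j\le T$. Combining the two,

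$$\Big(\sum_iy_i\Big)^2\le2\sum_iy_i\sum_{j\preceq i}y_j\le T\sum_iv_i.\qquad\square$$

Let $\zeta$ be the largest value of $(\mu^*-U_{i^*})_+$ during the run.

**Lemma B.2 (Underestimation of the optimal arm).** *Let $x,\bar G>0$ be deterministic. Suppose that, on $\mathcal E\cap\{\zeta>x\}$, we have $G\le\bar G$ just after the first update that makes $U_{i^*}<\mu^*-x$. Then*

$$\mathbb P(\mathcal E\cap\{\zeta>x\})\le\exp(-0.9\,xT/\bar G).$$

*Proof.* On $\mathcal E$ the likelihood ratio bound of $i^*$ is at least $\mu^*$. So at this update $\hat\mu+\beta<\mu^*-x$, that is, $-M>I\beta+xI$. Since $|M|<3\sqrt{LI}$, the first constraint in (3) is slack. The second is therefore tight, and $I\beta\ge T/(2\bar G)$. Apply part 3 of Lemma 5.1 with $a=T/(2\bar G)$. □

*Proof of Theorem 5.3(b).* By Lemma B.1, we may take $\bar G=\sqrt{T\tilde C}+H$ in Lemma B.2 for every $x$. Integrating over $x$ gives

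$$T\,\mathbb E[\zeta\mathbf 1_{\mathcal E}]\le\tfrac{10}9\bar G.$$

Let $n_i$ be the number of pulls of arm $i$ before its last selection, with $n_i=0$ if it is never selected. Then $N_T(i)\le n_i+k_i$, where $k_i\le11/\alpha_i$ is its block length.

Suppose $n_i>0$, and consider the values $\beta,I,M$ of the arm at that selection. Since $U_i\ge U_{i^*}\ge\mu^*-\zeta$,

$$\Delta_i\le\zeta+\beta+M/I.\tag{6}$$

Fix $x>0$, and let $S_i=\max_s(M_s-xI_s)_+$ for arm $i$, with an empty maximum equal to zero. On $\mathcal E$, use $n_i\beta\le g_i$ and apply (5) with $z=(M/I-x)_+$. This gives

$$n_i\Delta_i\le n_i(\zeta+x)+g_i+v_iS_i+\eta_i.$$

Part 3 of Lemma 5.1 gives $\mathbb E[S_i\mathbf 1_{\mathcal E}]\le1/(1.8x)$. Sum over the arms, and add the contributions of the last blocks and of $\mathcal E^c$:

$$R_T\le\frac{19}9\bar G+Tx+\frac{\tilde C}{1.8x}+H+14A.$$

Taking the infimum over $x$,

$$R_T\le\Big(\frac{19}9+\frac2{\sqrt{1.8}}\Big)\sqrt{1.22\,C_{\alpha,d}T}+c\sqrt d\,AL.$$

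The coefficient of $\sqrt{C_{\alpha,d}T}$ is less than $3.98$. □

*Proof of Theorem 5.3(c).* Put $\Gamma=H+L\sum_{\Delta_j>0}v_j/\Delta_j$ and $v_0=\sum_{\Delta_j=0}v_j$. Fix $x>0$, and work on $\mathcal E$ up to the first update that makes $U_{i^*}<\mu^*-x$.

If an arm $j$ with $\Delta_j>2x$ is selected during this period, then either $I=0$ or, as in (6), $\Delta_j/2\le6\sqrt{L/I}$. After the block we therefore have $\sqrt I\le12\sqrt L/\Delta_j+\tau\le13\sqrt L/\Delta_j$. By (5), $g_j\le39v_jL/\Delta_j+\eta_j$.

The remaining arms satisfy $\sum_{\Delta_j\le2x}v_j\le v_0+2x\Gamma/L\le v_0+3x\Gamma$. Applying Lemma B.1 to them gives

$$G\le39\Gamma+\sqrt{3Tx\Gamma}+\sqrt{Tv_0}.$$

Lemma B.2 now yields

$$\mathbb P(\mathcal E\cap\{\zeta>x\})\le e^{-xT/(130\Gamma)}+e^{-0.3\sqrt{xT/(3\Gamma)}}+e^{-0.3x\sqrt{T/v_0}},\tag{7}$$

where the last term is zero if $v_0=0$.

We split the regret on $\mathcal E$ according to $\zeta$. If $\Delta_i>2\zeta$ and $n_i>0$, then (6) gives $\Delta_i/4\le3\sqrt{L/I}$. Applying (5) with $z=\Delta_i/4$ gives $n_i\Delta_i\le144v_iL/\Delta_i+4\eta_i$. The arms with $\Delta_i>2\zeta$ thus contribute at most $144\Gamma+11A$.

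The arms with $0<\Delta_i\le2\zeta$ contribute at most $2T\zeta\mathbf 1\{\zeta\ge\Delta_{\min}/2\}\le4T(\zeta-\Delta_{\min}/4)_+$. The first two terms of (7) have integrals at most $c\Gamma/T$. The third is at most $cv_0/(Tx^2)$. Hence

$$4T\int_{\Delta_{\min}/4}^\infty\mathbb P(\mathcal E\cap\{\zeta>x\})\,dx\le c\Gamma+\frac{cv_0}{\Delta_{\min}}.$$

Adding $T\,\mathbb P(\mathcal E^c)\le3A$ completes the proof. □

*Proof of Theorem 5.3(a).* Fix a suboptimal arm $i$ and $0<\kappa<\mathcal K_{\alpha_i}(P_i,\mu^*)$. We first find $m<\mu^*$ and a pair $(\theta,h)$ as in Lemma 4.2 with $\Psi_m(\theta,h)>\kappa$. If $\mu^*<1$, they exist by that lemma and the continuity of $\Psi_m(\theta,h)$ in $m$. If $\mu^*=1$, take $\theta=h=1/3$. Then $\Psi_m\to\infty$ as $m\uparrow1$, because $P_i(Y<1)>0$.

Let $h_n$ be constant on each of the $q_n$ intervals, equal to $h$ at the left endpoint. Then $(\theta,h_n)\in\Theta_n$, $h_n\to h$ uniformly, and $n^{\mathrm G}/n\to\alpha_i$. So $\log W_n(m;\theta,h_n)$ is a sum of $n$ independent, uniformly bounded terms, with expectation $n\Psi_m(\theta,h)+o(n)$. Since $q_n\log(n+1)=o(n)$, Hoeffding's inequality shows that

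$$p_n=\mathbb P\big(\log W_n(m)<\kappa n+1+(q_n+3)\log(n+1)\big)$$

is summable. It does not depend on $T$. For $n\ge\kappa^{-1}\log T$ we have $\mathbb P(U_n^{\mathrm{LR}}>m)\le p_n$.

If $\zeta<\mu^*-m$, arm $i$ can be selected after $n\ge1$ pulls only when $U^{\mathrm{LR}}_n>m$. Therefore

$$\mathbb EN_T(i)\le\frac{\log T}{\kappa}+k_i+k_i\sum_{n\ge1}p_n+T\,\mathbb P(\zeta\ge\mu^*-m).$$

Lemma B.2, with $d=1$ and $\bar G=\sqrt{T\tilde C}+H=\mathcal O(\sqrt T)$, bounds the last term by $3K+o(1)$. Letting $\kappa\uparrow\mathcal K_{\alpha_i}(P_i,\mu^*)$ proves the upper bound on $\limsup R_T/\log T$.

In particular CLUCB is consistent, so Theorem 6.1 gives the matching lower limit. The final inequality in (a) is Lemma 4.3 when $\mu^*<1$, and is trivial when $\mu^*=1$. □

## C PROOFS FOR THE LOWER BOUNDS

Let $\mathbb P$ and $\mathbb Q$ be the laws of the history of an admissible policy on two instances that differ only in arm $i$, whose law is $P_i$ or $Q$. By the chain rule,

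$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)&=\mathbb E_{\mathbb P}[N^{\mathrm G}_T(i)]\,\mathrm{KL}(P_i\|Q)+\mathbb E_{\mathbb P}[N_T(i)-N_T^{\mathrm G}(i)]\,\mathrm{KL}(P_{i,X}\|Q_X)\\&\le\mathbb E_{\mathbb P}[N_T(i)]\,D_{\alpha_i}(P_i,Q)+\mathrm{KL}(P_i\|Q).\end{aligned}\tag{8}$$

The inequality uses admissibility and $\mathrm{KL}(P_{i,X}\|Q_X)\le\mathrm{KL}(P_i\|Q)$. For any two laws and any event $E$, data processing also gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.\tag{9}$$

*Proof of Theorem 6.1.* The claim is trivial if $\mu^*=1$. Otherwise, take a suboptimal arm $i$ and a law $Q$ with $\mathbb E_QY>\mu^*$ and $D_{\alpha_i}(P_i,Q)<\infty$. Let $E=\{N_T(i)<T/2\}$.

Markov's inequality and the regret assumption give $\mathbb P(E)\to1$ and $\mathbb Q(E)=\mathcal O(T^{a-1})$. By (8) and (9),

$$\liminf_{T\to\infty}\frac{\mathbb E_{\mathbb P}N_T(i)}{\log T}\ge\frac{1-a}{D_{\alpha_i}(P_i,Q)}.$$

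Optimize over $Q$, multiply by $\Delta_i$, and sum over $i$. □

*Proof of Theorem 6.2.* Write $C=C_{\alpha,\infty}$ and $\omega_i=V_\infty(i)/\alpha_i$. On the base instance the expected pull counts sum to $T$. So some arm $i$ with $\omega_i>0$ has $\mathbb EN_T(i)\le T\omega_i/C$. For this arm, let $f(X)=\mathbb E[Y\mid X]$ and

$$\phi=f(X)-\mu_i+\frac{Y-f(X)}{\alpha_i},\qquad dQ^t=(1+t\phi)\,dP_i.$$

The function $\phi$ is bounded and centered, so $Q^t$ is a law for small $|t|$. We have $\mathbb E[\phi\mid X]=f(X)-\mu_i$ and $\omega_i=\operatorname{Var}f(X)+r_\infty(i)/\alpha_i$. Direct calculation and a Taylor expansion give

$$\mathbb E_{Q^t}Y=\mu_i+t\omega_i,\qquad D_{\alpha_i}(P_i,Q^t)=\tfrac12t^2\omega_i+\mathcal O(|t|^3).$$

Take $\Delta=\frac12\sqrt{C/T}$ and $t=\pm\Delta/\omega_i$. For large $T$, both resulting instances lie in $\mathcal N_T$. By (8), the divergence from the base history law to each of their history laws is at most $1/8+o(1)$. By Pinsker's inequality and the triangle inequality, their history laws are within total variation $1/2+o(1)$ of each other.

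The two regrets therefore sum to

$$\Delta\big(T-\mathbb E_+N_T(i)+\mathbb E_-N_T(i)\big)\ge\big(\tfrac12-o(1)\big)\Delta T.$$

One of them is at least $(\frac18-o(1))\sqrt{CT}$. The error terms are uniform in $i$, since there are finitely many arms.

For the upper bound, both $\sigma_i^2$ and $r_d(i)$ are infima of expectations of nonnegative functions. On $\mathcal N_T$ they exceed their base values by a factor of at most $1+T^{-1/4}$. Theorem 5.3(b) gives $\limsup_T\sup_{\mathcal N_T}R_T/\sqrt T\le4\sqrt{C_{\alpha,d}}$ for every $d$. Let $d\to\infty$. □

*Proof of Proposition 6.3.* Let $T$ be large and $X=Y$. In both instances, arm 2 is uniform on $\{\frac12-\frac1T,\frac12+\frac1T\}$. Arm 1 is Bernoulli, with mean $\frac12+T^{-1/2}$ in $\nu_T$ and mean $\frac12-\epsilon$ in $\nu_T'$, where $\epsilon=\frac14\sqrt{\log T/T}$.

On $\nu_T$, the first bound in (1) with $\gamma=1$ is $\mathcal O(\log T)$. So is the bound of Theorem 5.3(c) with $d=1$ and the middle term removed.

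Let $E=\{N_T(2)\ge T/2\}$. Regret $\mathcal O(\log T)$ on $\nu_T$ implies $\mathbb P_{\nu_T}(E)=\mathcal O(T^{-1/2}\log T)$. The chain rule gives

$$\mathrm{KL}(\mathbb P_{\nu_T'}\|\mathbb P_{\nu_T})\le(2+o(1))T\epsilon^2=\big(\tfrac18+o(1)\big)\log T.$$

By (9), $\mathbb P_{\nu_T'}(E)\le\frac14+o(1)$. The regret on $\nu_T'$ is thus at least

$$\big(\tfrac34-o(1)\big)\frac{\epsilon T}2=\big(\tfrac3{32}-o(1)\big)\sqrt{T\log T}.\qquad\square$$
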